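# Finite Velocity Sets: An Information Bound for Coordinate Samplers with Subsampled Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coordinate Sampler of Wu and Robert uses only $2d$ velocities in $\mathbb R^d$. We bound what can be gained by redesigning its event rate, its transition dynamic or its velocity set. The target is a Gaussian ridge with condition number $\kappa$ and unknown orientation. The sampler sees it only through unbiased gradient estimates with Gaussian noise of relative size $\sigma\ge1$, a standard model of subsampling. For $d\ge9$, we prove that every such sampler with $N$ velocities needs, for some orientation, at least $c\sigma^2\kappa/(N^{C/d}-1)$ events per effective sample, where $c$ and $C$ are absolute constants. In this model, no redesign on the coordinate velocity set saves more than a factor $O(\log d)$ in events over a tuned Coordinate Sampler or the Zigzag sampler. For fixed $d$ and event rates of linear growth, the gain from $N$ velocities is at most of order $N^{2/(d-3)}$. We construct a sampler that gains $N^{2/(d-1)}$ until its cost reaches $\sigma\sqrt\kappa$, when $\sigma\le\sqrt\kappa$.

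**Keywords** Markov chain Monte Carlo · Piecewise deterministic Markov processes · Coordinate sampler · Subsampling · Fisher information

## 1 Introduction

Samplers based on piecewise deterministic Markov processes (PDMP; Davis, 1993) have two well-known attractions. Their momentum can suppress random walk behaviour, and they remain exact when the gradient of the potential is replaced by an unbiased estimate (Pakman et al., 2017; Fearnhead et al., 2018). They differ widely in their velocity sets. The Bouncy Particle Sampler (BPS) of Bouchard-Côté et al. (2018) uses a continuum of velocities, the Zigzag sampler (ZS) of Bierkens et al. (2019) uses $2^d$, and the Coordinate Sampler (CS) of Wu and Robert (2020) uses $2d$. Wu and Robert point out that CS lends itself to big data problems, and they suggest pre-conditioning for badly scaled targets. Since many transition dynamics are valid on a given velocity set, one may hope that a better one would make pre-conditioning unnecessary.

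The closest earlier work concerns particular samplers with exact gradients. Bierkens et al. (2023) derive scaling limits for two-scale Gaussian targets. These give a cost of order $\kappa$ events for ZS in generic position and of order $\sqrt\kappa$ for BPS. Lu and Luo (2026) prove a non-asymptotic mixing lower bound for ZS on oblique planar Gaussians. Bounds for whole classes of samplers are also known. Eberle and Lörler (2024) show that lifts gain at most a square root in relaxation time, and Chevallier (2026) proves a bound of order $\sqrt d$ events on product targets under a structural assumption. Neither bound involves the size of the velocity set.

In this article, we prove a lower bound that depends on this size and covers all gradient-based event rates and transition dynamics. It holds for $d\ge9$, for a Gaussian ridge of unknown orientation, under a Gaussian model of subsampling. It has three consequences. First, CS is optimal on its velocity set up to a factor $O(\log d)$ in the number of events. Second, a cost of order $\sqrt\kappa$ at a fixed noise level requires $\kappa^{\Theta(d)}$ velocities, and that many suffice. Third, a version of the bound holds for exact gradients, on smooth but rapidly oscillating perturbations of the ridge. The main step is to bound the diffusivity along the ridge by the Fisher information that one velocity jump carries about the gradient.

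Section 2 defines the samplers and their cost. Section 3 states the lower bounds and compares CS with ZS. Section 4 constructs a nearly optimal sampler, and Section 5 lists what remains open. All proofs are in the supplementary material.

## 2 Piecewise deterministic samplers with finitely many velocities

### 2.1 Gradient-based rules

Let $\mathcal V$ be a family of $N$ vectors spanning $\mathbb R^d$, and let $\varphi$ be a positive probability on $\mathcal V$. A vector may be listed several times, so finite internal memory is allowed and is counted in $N$. For a real function $\Theta$ on $\mathcal V\times\mathcal V$, put
$$\operatorname{div}\Theta(v)=\sum_{v'}\{\Theta(v,v')-\Theta(v',v)\}.$$

A **rule** is a family of rates $q(g;v,v')\ge0$, measurable and of at most polynomial growth in $g\in\mathbb R^d$, such that $J_g(v,v')=\varphi(v)q(g;v,v')$ satisfies
$$\operatorname{div}J_g(v)=\varphi(v)\langle v,g\rangle\qquad\text{for all }g,v.\tag{1}$$
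For a target $\pi\propto e^{-U}$, a rule defines a PDMP with the following characteristics, where $g=\nabla U(X_t)$.

1. **Deterministic dynamic:** $dX_t/dt=V_t$ and $dV_t/dt=0$.
2. **Event occurrence rate:** $\lambda(g,v)=\sum_{v'}q(g;v,v')$.
3. **Transition dynamic:** the new velocity is $v'$ with probability $q(g;v,v')/\lambda(g,v)$.

Equation (1) is the usual condition for $\rho=\pi\otimes\varphi$ to be invariant. Summing it over $v$ gives $\sum_v\varphi(v)v=0$, so $N\ge d+1$. We assume no continuity, symmetry or homogeneity of the rule.

### 2.2 Implementation with subsampled gradients

For a unit vector $u$ and $\kappa\ge1$, let
$$H_u=uu^{\mathsf T}+\kappa(I-uu^{\mathsf T}),\qquad \pi_u=\mathcal N(0,H_u^{-1}).$$
This is a ridge of length $1$ in direction $u$ and of width $\kappa^{-1/2}$. At position $x$, the gradient estimate is
$$g=H_ux+\sigma H_u^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_d),\quad\sigma\ge1.\tag{2}$$
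Gaussian noise is the usual idealisation of a mini-batch (Mandt et al., 2017). In a regular model, a batch containing a fraction $1/(1+\sigma^2)$ of the data has noise covariance close to $\sigma^2$ times the Hessian. We take (2) as the definition of the model.

The subsampled sampler applies its rule to fresh estimates. Its generator is therefore
$$\mathcal Lw(x,v)=\langle v,\nabla_xw(x,v)\rangle+\frac1{\varphi(v)}\sum_{v'}\bar J_x(v,v')\{w(x,v')-w(x,v)\},\qquad \bar J_x=\mathbb E[J_g\mid x].$$
Since (1) is linear in $g$, the law $\rho=\pi_u\otimes\varphi$ is still invariant. All processes below start from their invariant law.

The mean event rate and the asymptotic variance of a centred function $f$ are
$$\Lambda_u=\int\sum_{v,v'}\bar J_x(v,v')\,\pi_u(dx),\qquad \operatorname{var}(f)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big(\int_0^Tf(X_t)\,dt\Big)^2.$$
The slow coordinate $f_u(x)=\langle u,x\rangle$ has variance one under $\pi_u$. Hence $\Lambda_u\operatorname{var}(f_u)$ is the number of events per effective sample of $f_u$. We define
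$$\mathrm{Cost}=\sup_{|u|=1}\Lambda_u\operatorname{var}(f_u).$$
The triple $(\mathcal V,\varphi,q)$ may depend on $d$, $\kappa$ and $\sigma$, but not on $u$.

### 2.3 Two reference samplers

For CS, $\varphi$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$ and
$$\lambda(g,v)=\langle v,g\rangle_++\lambda^{\rm ref},\qquad q(g;v,v')=\frac{\lambda(g,v)\lambda(g,-v')}{\lambda(g)},\qquad \lambda(g)=\sum_v\lambda(g,v).$$
For ZS without refreshment, $\varphi$ is uniform on $\{-1,1\}^d$. The only nonzero rates are $q(g;v,F_iv)=(v_ig_i)_+$, where $F_i$ flips the $i$-th sign.

## 3 A lower bound on the number of events

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

### 3.1 Theoretical limits of a finite velocity set

**Theorem 1.** *Let $d\ge9$, $\kappa\ge1$ and $\sigma\ge1$. Consider any rule with $N$ velocities, run with the estimates (2).*

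*(a) Its cost satisfies*
$$\mathrm{Cost}\ \ge\ \frac{c\,\sigma^2\kappa}{N^{C/d}-1}.$$

*(b) If moreover $\lambda(g,v)\le B|v|(1+|g|)$ for all $g$ and $v$, then*
$$\mathrm{Cost}\ \ge\ c_d\,\sigma^2\kappa\,(BN)^{-2/(d-3)}.$$

When $N\le e^d$, the bound in (a) is of order $d\sigma^2\kappa/\log N$.

The proof views $\bar J_x$ as an electrical network on $\mathcal V$. Motion along $u$ is slow if some flow of small energy has divergence $\varphi(v)\langle u,v\rangle$. By (1), we obtain a flow with this divergence by differentiating the averaged rates with respect to the component of $g$ along $u$. Its energy is the Fisher information that the pair $(v,v')$ carries about that component.

The estimate $g$ itself is very informative, because its noise along $u$ is relatively tiny. However, a jump has only $N^2$ possible outcomes, and the rule does not know which direction to resolve. Lemma 3 turns this into a bound that is uniform in $\kappa$.

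Oscillations of the potential can play the role of the noise. Let $\chi_u(x)$ be $\langle u,x\rangle$ clipped to $[-1,1]$. The effective sample size of a run for $\chi_u$ is the variance of $\chi_u$ under the target divided by the variance of its time average.

**Theorem 2.** *Let $d\ge9$ and $\kappa\ge1$, and consider any rule with $N$ velocities, all nonzero. There exist a unit vector $u$, a time $T$ and smooth targets $\pi_k\propto e^{-U_k}$ such that*
$$\|\pi_k-\pi_u\|_{\rm TV}\to0,\qquad\int\nabla U_k\nabla U_k^{\mathsf T}\,d\pi_k\to2H_u,$$
*and the following holds for every $k$. A stationary run of length $T$ with the exact gradient $\nabla U_k$ has at least $c\kappa/(N^{C/d}-1)$ expected events, and its effective sample size for $\chi_u$ is at most $2$.*

These potentials need not be convex, and we claim no uniform bound on their Hessians.

### 3.2 A comparison between Zigzag and coordinate samplers

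**Theorem 3.** *Let $d\ge9$, $\kappa\ge1$ and $\sigma\ge1$. Under (2), each of the following lies between $c\,d\sigma^2\kappa/\log d$ and $C\,d\sigma^2\kappa$:*

1. *the cost of CS with $\lambda^{\rm ref}=\sigma\sqrt\kappa$;*
2. *the infimum of the cost over all rules on $\{\pm e_1,\dots,\pm e_d\}$;*
3. *the cost of ZS without refreshment.*

Wu and Robert (2020, Section 3.2) argue informally that CS is $O(d)$ times more efficient than ZS because its events are cheaper. Theorem 3 shows that, in this model, cheaper events are the only possible source of a gain beyond $O(\log d)$. This remains true however the event rate and the transition dynamic of CS are modified.

## 4 Lattice bouncy sampler

We now show that the exponent in Theorem 1(b) is nearly optimal, by rounding BPS at random to a lattice. Let $dw$ be the uniform probability on $\mathbb S^{d-1}$, and let $0<\delta\le1/(4\sqrt d)$. For $z\in\delta\mathbb Z^d$, put
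$$p_z(w)=\prod_{i=1}^d\Big(1-\frac{|w_i-z_i|}\delta\Big)_+,\qquad \varphi(z)=\int p_z(w)\,dw.$$
These interpolation weights satisfy
$$\sum_zp_z(w)=1,\qquad\sum_zp_z(w)\,z=w.\tag{3}$$

The states are the nodes $z$ with $\varphi(z)>0$. State $z$ moves with velocity $v_z=\varphi(z)^{-1}\int w\,p_z(w)\,dw$. Write $w^g=w-2\langle w,g\rangle g/|g|^2$ for the reflection of $w$, with $w^0=w$. The rule is
$$J_g(z,z')=\int p_z(w)\Big\{\langle w,g\rangle_+\,p_{z'}(w^g)+|g|\,p_{z'}(w)\Big\}dw+\varphi(z)\varphi(z').\tag{4}$$
The three terms are a bounce followed by rounding, a new rounding without a bounce, and a refreshment at unit rate. The sampler is exact for every $\delta$.

**Theorem 4.** *Let $d\ge3$ and $N\ge N_0(d)$. For a suitable $\delta$, (4) is a rule with at most $N$ velocities that satisfies the growth condition of Theorem 1(b) with $B=4$. Under (2), for all $1\le\sigma\le\sqrt\kappa$,*
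$$\mathrm{Cost}\ \le\ C_d\big(\sigma\sqrt\kappa+\sigma^2\kappa\,N^{-2/(d-1)}\big).$$

For example, fix $d\ge9$ and $\sigma$, and let $\kappa\to\infty$. A cost of order $\sqrt\kappa$ is attained with $O(\kappa^{(d-1)/4})$ velocities. It requires $\Omega(\kappa^{(d-3)/4})$ velocities when $B$ is fixed, and at least $\kappa^{cd}$ with no restriction on the rates.

## 5 Conclusion

On a Gaussian ridge of unknown orientation in dimension $d\ge9$, with the gradient estimates (2), the size of the velocity set limits every gradient-based rule. With $2d$ velocities, CS is already within a factor $O(\log d)$ of this limit. A larger reduction in events must use something outside our class of rules, such as the pre-conditioning proposed by Wu and Robert.

We have not removed the factor $\log d$, closed the gap between the exponents $2/(d-1)$ and $2/(d-3)$, or proved a lower bound for $d\le8$. The case of exact gradients on the unperturbed Gaussian ridge is not covered. Our upper bounds concern the slow coordinate, and they count events only, without the proposals rejected in thinning.

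---

# Supplementary material

## 6 Proof of Theorem 1

We need three lemmas. The first combines the standard resolvent estimates for non-reversible processes (Komorowski et al., 2012) with Thomson's principle for networks (Lyons and Peres, 2016). Inner products and norms of functions are those of $L^2(\rho)$.

Suppose that $w$ is locally Lipschitz along the lines $t\mapsto(x+tv,v)$, and that $w$ and its derivative along these lines have polynomial growth. Integration by parts and (1) give
$$\int\mathcal Lw\,d\rho=0.\tag{5}$$
Applying this to $w^2$ gives
$$-2\langle w,\mathcal Lw\rangle=\mathcal D(w):=\int\sum_{v,v'}\bar J_x(v,v')\{w(x,v')-w(x,v)\}^2\,\pi_u(dx).$$

Speeds are bounded and rates are locally bounded, so the process does not explode. For $r$ of polynomial growth and $\alpha>0$, let
$$w(x,v)=\mathbb E_{x,v}\int_0^\infty e^{-\alpha t}r(X_t,V_t)\,dt.$$
Conditioning on the first event shows that this resolvent belongs to the above class and solves $\alpha w-\mathcal Lw=r$ (Davis, 1993). Together with (5), this confirms the invariance of $\rho$. It also gives
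$$\alpha\|w\|^2+\tfrac12\mathcal D(w)=\langle r,w\rangle.\tag{6}$$

A **flow for** $r$ is a measurable family of real functions $\Theta_x(v,v')$ such that $\operatorname{div}\Theta_x(v)=\varphi(v)r(x,v)$ for almost every $x$. With the convention $0/0=0$, its **energy** is
$$\mathcal E=\int\sum_{v,v'}\frac{\Theta_x(v,v')^2}{\bar J_x(v,v')}\,\pi_u(dx).$$
Summation by parts and the Cauchy–Schwarz inequality give, for every $w$ as above,
$$\langle r,w\rangle^2\le\mathcal E\,\mathcal D(w).\tag{7}$$

**Lemma 1.** *Let $r$ have polynomial growth and a flow of finite energy $\mathcal E$. Let $f(x)$ be centred and of polynomial growth.*

*(i) For all $T>0$, $\mathbb E\big(\int_0^Tr(X_t,V_t)\,dt\big)^2\le40\,T\mathcal E$.*

*(ii) If $r=\langle v,\nabla\chi(x)\rangle$ for a bounded Lipschitz function $\chi$, and $\operatorname{var}(f)<\infty$, then $\langle f,\chi\rangle^2\le\mathcal E\operatorname{var}(f)$.*

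*(iii) If $r=f+\mathcal Lh$ for a function $h$ of $v$ alone, then $\operatorname{var}(f)\le2\mathcal D(h)+80\,\mathcal E$.*

**Proof.** (i) Let $w$ be the resolvent of $r$ with $\alpha=1/T$. By (6) and (7), $\langle r,w\rangle\le2\mathcal E$. Hence $\|w\|^2\le2T\mathcal E$ and $\mathcal D(w)\le4\mathcal E$. Dynkin's formula reads
$$\int_0^Tr\,dt=\frac1T\int_0^Tw\,dt+w(X_0,V_0)-w(X_T,V_T)+M_T,$$
where $M$ is a martingale with $\mathbb EM_T^2=T\mathcal D(w)$. The $L^2$ norm of the right side is at most $(3\sqrt2+2)\sqrt{T\mathcal E}$.

(ii) Let $w$ be the resolvent of $f$. By stationarity,
$$2\langle f,w\rangle=\alpha^2\int_0^\infty e^{-\alpha T}\,\mathbb E\Big(\int_0^Tf(X_t)\,dt\Big)^2dT,$$
so $\limsup_{\alpha\to0}2\langle f,w\rangle\le\operatorname{var}(f)$. Applying (5) to $w\chi$ gives $\langle f,\chi\rangle=\alpha\langle w,\chi\rangle+\langle w,r\rangle$. By (6) and (7),
$$|\langle f,\chi\rangle|\le\|\chi\|\sqrt{\alpha\langle f,w\rangle}+\sqrt{2\mathcal E\langle f,w\rangle}.$$
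Now let $\alpha\to0$.

(iii) Up to a bounded term, $\int_0^T\mathcal Lh\,dt$ is a martingale with variance $T\mathcal D(h)$. Combine this with (i). ∎

The second lemma is a local form of an inequality of Glaeser (1963).

**Lemma 2.** *If $A\ge0$ is $C^2$ on $[\tau-h,\tau+h]$ and $|A''|\le K$ there, then*
$$A'(\tau)^2\le A(\tau)\{4A(\tau)/h^2+2K\}.$$

**Proof.** Taylor's formula and $A(\tau\pm s)\ge0$ give $|A'(\tau)|\le A(\tau)/s+Ks/2$ for $0<s\le h$. If $A(\tau)=0$, let $s\to0$. If $0<2A(\tau)\le Kh^2$, take $s=\sqrt{2A(\tau)/K}$. Otherwise take $s=h$. ∎

The third lemma is the information bound. Barnes et al. (2020) bound the Fisher information of a finite message in terms of the tails of the score. Here the observation lies on a subsphere and has no score, so the bound must come from averaging over the orientation. The two-point computation below is in the spirit of the projection estimates of Peres and Schlag (2000). Klartag and Regev (2011) prove a related concentration result for random great subspheres.

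**Lemma 3.** *Let $n\ge8$, and let $F:\mathbb S^{n-1}\to[0,S]$ be measurable with mean $\mu>0$. Let $A(u,\tau)$ be the mean of $F$ over $\{\omega:\langle\omega,u\rangle=\tau\}$. For almost every $u$, the function $A(u,\cdot)$ agrees almost everywhere on $[-3/4,3/4]$ with a $C^2$ function, with which we identify it. For $u$ uniform and $|\tau|\le n^{-1/2}$,*
$$\mathbb E_u\frac{(\partial_\tau A)^2}{A}\le C_n\,\mu\,(S/\mu)^{2/(n-2)}.\tag{8}$$
*If $n\ge32$, then also*
$$\mathbb E_u\frac{(\partial_\tau A)^2}{A}\le C\,n\,\mu\,\big\{(2S/\mu)^{16/n}-1\big\}.\tag{9}$$

**Proof.** *Regularity.* Expand $F=\sum_jF_j$ in spherical harmonics. The Funk–Hecke formula gives $A(\cdot,\tau)=\sum_jP_j(\tau)F_j$ in $L^2(\mathbb S^{n-1})$. Here $P_j$ is the Gegenbauer polynomial of index $(n-2)/2$, normalised by $P_j(1)=1$. In particular, $\mathbb E_uA(u,\tau)=\mu$. The classical interior estimate (Szegő, 1975, (4.21.7) and Theorem 8.21.8) is
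$$|P_j^{(k)}(\tau)|\le C_{n,k}(1+j)^{k-(n-2)/2},\qquad|\tau|\le3/4.\tag{10}$$
For $k\le3$ this is bounded in $j$, since $n\ge8$. Thus $\tau\mapsto A(\cdot,\tau)$ is $C^3$ with values in $L^2$. By Fubini's theorem, $A(u,\cdot)$ lies in the Sobolev space $H^3\subset C^2$ for almost every $u$.

*Proof of (8).* Choose a smooth function $\psi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,n$. Put $\psi_h=h^{-1}\psi(\cdot/h)$, where $h=\frac18(\mu/S)^{1/(n-2)}$.

Let $k\in\{2,3\}$ and $|\tau|\le1/2$. Since $A\ge0$ has mean $\mu$ at every latitude,
$$\mathbb E_u|\partial_\tau^k(\psi_h*A)|\le C_n\mu h^{-k}.$$
Taylor's formula and (10) give
$$|P_j^{(k)}-\psi_h*P_j^{(k)}|\le C_n\min\{1,(1+j)^nh^n\}\,(1+j)^{k-(n-2)/2}\le C_nh^{(n-2)/2-k}.$$
We have $\|F\|_2\le\sqrt{\mu S}$. By orthogonality, the $L^2$ norm of $\partial_\tau^k(A-\psi_h*A)$ is therefore at most $C_n\mu h^{-k}$. Hence $\mathbb E_u|\partial_\tau^kA|\le C_n\mu h^{-k}$.

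For $|\tau|\le n^{-1/2}$, the interval $I=[\tau-h,\tau+h]$ lies in $[-1/2,1/2]$, and
$$\mathbb E_u\sup_I|\partial_\tau^2A|\le\mathbb E_u\Big\{\frac1{2h}\int_I|\partial_\tau^2A|+\int_I|\partial_\tau^3A|\Big\}\le C_n\mu h^{-2}.$$
Lemma 2 now gives (8).

*Proof of (9).* Put $\beta=(2S/\mu)^{16/n}-1$. Let $\omega,\omega'$ be independent with density $F/\mu$, and let $\gamma=\langle\omega,\omega'\rangle$. Write $\mathbb E_0$ for expectation when both are uniform. We have
$$\mathbb E_0(1-\omega_1^2)^{-n/4}=\frac{\int_{-1}^1(1-t^2)^{(n-6)/4}dt}{\int_{-1}^1(1-t^2)^{(n-3)/2}dt}\le\sqrt{\frac{2(n-1)}{n-6}}\le2.$$
The density of $\omega$ is at most $S/\mu$. Jensen's inequality thus gives, for every unit vector $e$,
$$\mathbb E\frac{\langle e,\omega\rangle^2}{(1-\langle e,\omega\rangle^2)^4}\le\mathbb E(1-\langle e,\omega\rangle^2)^{-4}-1\le\beta.$$
Taking $e=\omega'$, and then $e$ parallel to $\mathbb E\omega$, we obtain
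$$\mathbb E\,\gamma^2(1-\gamma^2)^{-4}\le\beta,\qquad 0\le\mathbb E\gamma=|\mathbb E\omega|^2\le\beta.\tag{11}$$
The same bounds hold under $\mathbb E_0$.

Use the variable $s=\sqrt n\,\tau$, and let $p(s)$ be the density of $\sqrt n\,u_1$. Given $\omega$ and $\omega'$, the pair $\sqrt n(\langle u,\omega\rangle,\langle u,\omega'\rangle)$ has density
$$p_\gamma(s,s')=\frac1{\sqrt{1-\gamma^2}}\,\Gamma\Big(s,\frac{s'-\gamma s}{\sqrt{1-\gamma^2}}\Big),\qquad\Gamma(s,z)=\frac{n-2}{2\pi n}\Big(1-\frac{s^2+z^2}n\Big)_+^{(n-4)/2}.$$
Given $u$, the variable $\sqrt n\langle u,\omega\rangle$ has density $p(s)A(u,s/\sqrt n)/\mu$. Put $\Delta(u,s)=p(s)\{A(u,s/\sqrt n)-\mu\}$. Computing the law of the pair in both ways, for $F$ and for the constant function, gives
$$\mathbb E_u\,\Delta(u,s)\Delta(u,s')=\mu^2\{\mathbb E\,p_\gamma(s,s')-\mathbb E_0\,p_\gamma(s,s')\}.\tag{12}$$

For $n\ge32$, each derivative of $\Gamma$ of order at most $8$ is bounded by a fixed polynomial times $e^{-3(s^2+z^2)/16}$. It is therefore bounded by an absolute constant. Fix $k\le3$ and $|s|\le2$, and set
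$$\phi(\gamma)=\partial_s^k\partial_{s'}^kp_\gamma(s,s')\big|_{s'=s}.$$
Then $|\phi(\gamma)|\le C(1-\gamma^2)^{-7/2}$, and $|\phi'|+|\phi''|\le C$ on $[-1/2,1/2]$. Consequently,
$$|\phi(\gamma)-\phi(0)-\gamma\phi'(0)|\le C\gamma^2(1-\gamma^2)^{-4},\qquad|\gamma|<1.$$
These bounds allow us to differentiate (12). The term $\phi(0)$ cancels, and (11) gives $\mathbb E_u(\partial_s^k\Delta)^2\le C\mu^2\beta$.

On $[-2,2]$, the function $1/p$ and its first three derivatives are bounded uniformly in $n$. The Sobolev inequality on this interval then shows that
$$Q(u)=\max_{k\le2}\,\sup_{|s|\le2}\big|\partial_s^k\{A(u,s/\sqrt n)-\mu\}\big|\qquad\text{satisfies}\qquad\mathbb E_uQ^2\le C\mu^2\beta.$$

Fix $|s|\le1$. If $A\ge\mu/2$ at this point, then $(\partial_sA)^2/A\le2Q^2/\mu$. Otherwise $Q>\mu/2>A$, and Lemma 2 with $h=1$ gives
$$(\partial_sA)^2/A\le4A+2Q\le6Q\le12Q^2/\mu.$$
Taking expectations and using $\partial_\tau=\sqrt n\,\partial_s$ proves (9). ∎

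**Proof of Theorem 1.** Put $n=d-1$ and $m=\sum_v\varphi(v)|v|$. Write $e=(v,v')$ for a pair of velocities. Let $u$ be uniform on $\mathbb S^{d-1}$, let $x\sim\pi_u$, and let $g$ be given by (2).

**Step 1: removing cycles.** Go through the directed cycles on $\mathcal V$, including loops, in a fixed order. On each cycle, subtract the smallest current value of $J_g$ from all its edges. The result $J'_g$ is measurable in $g$, satisfies (1), and has $0\le J'_g\le J_g$.

Being acyclic, $J'_g$ is a sum of flows along simple paths, of total weight $\sum_v\varphi(v)\langle v,g\rangle_+$. Hence
$$J'_g(e)\le m|g|.\tag{13}$$
Let $\Lambda'_u=\mathbb E[\sum_eJ'_g(e)\mid u]\le\Lambda_u$ and $\Lambda'=\mathbb E\Lambda'_u<\infty$. Given $u$, we have $g\sim\mathcal N(0,(1+\sigma^2)H_u)$. By (1),
$$\Lambda'\ge\sum_v\varphi(v)\,\mathbb E\langle v,g\rangle_+\ge c\sigma\sqrt\kappa\sum_v\varphi(v)\,\mathbb E\sqrt{|v|^2-\langle u,v\rangle^2}\ge c\,m\sigma\sqrt\kappa.\tag{14}$$

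**Step 2: reduction to subspheres.** Write $x=\ell u+y/\sqrt\kappa$ with $y\perp u$, and put $\hat y=y/|y|$. Decompose the noise as $\xi=\eta u+a\hat y+\zeta$, where $\zeta\perp u,y$. Set
$$b=\frac{\ell+\sigma\eta}{\sigma\sqrt\kappa},\qquad R=|\zeta+bu|,\qquad\omega=\frac{\zeta+bu}R,\qquad\tau=\frac bR.$$
Then
$$g=\sqrt\kappa\,(y+\sigma a\hat y+\sigma R\omega).\tag{15}$$
Rotation invariance gives three facts.

- The vector $(\ell,a,R,\tau)$ has a density and is independent of $(u,y)$.
- Given $y$, the direction $u$ is uniform on the unit sphere of $y^\perp$, which is a copy of $\mathbb S^{n-1}$.
- Given $(u,y,\ell,a,R,\tau)$, the vector $\omega$ is uniform on the part of that sphere where $\langle\omega,u\rangle=\tau$.

For fixed $(y,a,R)$, let $F_e(\omega)=J'_g(e)$ with $g$ given by (15). **This function does not depend on $u$.** Let $\mu_e$ be its mean, and let $A_e(u,\tau)$ be as in Lemma 3. Pairs with $\mu_e=0$ contribute nothing below. We have
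$$\mathbb E[A_e\mid u,x]\le\bar J_x(e),\qquad\mathbb E\sum_e\mu_e=\Lambda'.\tag{16}$$
Since $\tau$ has a density, passing to the $C^2$ version of $A_e$ does not affect (16).

The conditional mean of $\omega$ is $\tau u$. Averaging (1) therefore gives
$$\operatorname{div}A(u,\tau)(v)=\sqrt\kappa\,\varphi(v)\langle v,\,y+\sigma a\hat y+\sigma R\tau u\rangle.$$
By continuity, this holds for the $C^2$ versions throughout $|\tau|\le3/4$. Differentiating, we obtain
$$\operatorname{div}\partial_\tau A(u,\tau)(v)=\sigma\sqrt\kappa\,R\,\varphi(v)\langle v,u\rangle.\tag{17}$$

**Step 3: the flow.** Let $\mathcal G=\{|b|\le1,\ |\zeta|^2\ge n\}$, an event determined by $(R,\tau)$. On $\mathcal G$ we have $R\ge\sqrt n$ and $|\tau|\le n^{-1/2}$. Since $|b|\le|\ell/\sigma+\eta|$ and $|\zeta|^2\sim\chi^2_{n-1}$ is independent of $(\ell,\eta)$, we have $\mathbb P(\mathcal G\mid\ell)\ge c$ whenever $|\ell|\le1$. Define
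$$\Theta_x(e)=\frac{\mathbf 1\{|\ell|\le1\}}{\sigma\sqrt\kappa\;\mathbb P(\mathcal G\mid\ell)}\;\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\partial_\tau A_e}R\,\Big|\,u,x\Big].$$
By (17), for almost every $u$ this is a flow for $\langle v,\nabla\chi_u(x)\rangle$. Call its energy $\mathcal E_u$.

The derivative $\partial_\tau A_e$ vanishes wherever $A_e$ does. The Cauchy–Schwarz inequality and (16) therefore give
$$\mathbb E\,\mathcal E_u\le\frac C{n\sigma^2\kappa}\;\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_e\frac{(\partial_\tau A_e)^2}{A_e}\Big].\tag{18}$$

**Step 4: averaging over the orientation.** Suppose that $F_e\le S_e$, where $S_e$ depends only on $(y,a,R)$, and that $\mathbb E\sum_eS_e\le M\Lambda'$. For $0<\theta<1$, Hölder's inequality and (16) give
$$\mathbb E\sum_e\mu_e^{1-\theta}S_e^\theta\le M^\theta\Lambda'.$$
Apply Lemma 3 in (18), conditionally on $(y,\ell,a,R,\tau)$. We obtain $\mathbb E\,\mathcal E_u\le K\Lambda'/(\sigma^2\kappa)$, where we may take
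$$K=C_d\,M^{2/(d-3)}\quad(d\ge9),\qquad\text{or}\qquad K=C\{(2M)^{16/(d-1)}-1\}\quad(d\ge33).\tag{19}$$
Hence some $u$ satisfies
$$\mathcal E_u\le\frac{K\Lambda'_u}{\sigma^2\kappa}\le\frac{K\Lambda_u}{\sigma^2\kappa}.\tag{20}$$
Gaussian integration by parts gives $\langle f_u,\chi_u\rangle=\mathbb P(|\ell|\le1)>2/3$. By Lemma 1(ii),
$$\mathrm{Cost}\ge\frac{4\sigma^2\kappa}{9K}.\tag{21}$$

**Step 5: the value of $M$.** Put $G=\sqrt\kappa(|y|+\sigma|a|+\sigma R)$. Then $|g|\le G$ and $\mathbb EG\le C\sigma\sqrt{\kappa d}$.

For (a), inequality (13) allows $S_e=mG$. By (14), we may take $M=C\sqrt d\,N^2$. Since $N\ge d+1$, we have $2M\le N^C$. Use the second choice in (19) for $d\ge33$ and the first for $9\le d\le32$. In both cases $K\le C(N^{C/d}-1)$.

For (b), take $S_{(v,v')}=B\varphi(v)|v|(1+G)$. Then $\sum_eS_e=BNm(1+G)$, so we may take $M=C\sqrt d\,BN$. The first choice in (19) completes the proof. ∎

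## 7 Proof of Theorem 2

Take $\sigma=1$, and choose $u$ as in (20) with $K\le C(N^{C/d}-1)$. Let $W$ be a smooth, centred, stationary Gaussian field with compactly supported covariance and $\operatorname{Cov}\nabla W(0)=H_u$. To obtain one, convolve white noise with a suitably normalised radial bump function and compose with $H_u^{1/2}$. Define
$$U^\varepsilon(x)=\tfrac12\langle x,H_ux\rangle+\varepsilon W(x/\varepsilon),\qquad\pi^\varepsilon\propto e^{-U^\varepsilon}.$$
Almost surely, $W$ and $\nabla W$ grow at most linearly. Thus $\pi^\varepsilon$ is well defined, and the invariance argument of Section 6 applies to it.

At each $x$, the vector $\nabla U^\varepsilon(x)$ has the law (2). Its values at finitely many distinct points are independent once $\varepsilon$ is small. Hence, for measurable $\Phi$ of polynomial growth,
$$\int\Phi(x,\nabla U^\varepsilon(x))\,\pi^\varepsilon(dx)\longrightarrow\int\mathbb E[\Phi(x,g)\mid x]\,\pi_u(dx)\quad\text{in probability}.\tag{22}$$
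Indeed, $e^{-\varepsilon W(0)}\to1$ in $L^2$, so $\pi^\varepsilon$ may be replaced by $\pi_u$. The variance of the resulting integral tends to zero by dominated convergence. The same reasoning gives $\|\pi^\varepsilon-\pi_u\|_{\rm TV}\to0$ in probability. It also shows that the integrated event rate along any fixed segment converges to its subsampled counterpart, because the velocities are nonzero.

Fix $T$. Parametrise a path on $[0,T]$ by its starting point $x_0$, its velocities $v_0,\dots,v_j$ and its event times. Let $x_1,\dots,x_j$ be the event positions, which are distinct for almost every path. Given $W$, the path density is
$$\pi^\varepsilon(x_0)\varphi(v_0)\exp\Big\{-\int_0^T\lambda(\nabla U^\varepsilon(X_t),V_t)\,dt\Big\}\prod_{i=1}^jq(\nabla U^\varepsilon(x_i);v_{i-1},v_i).$$
For small $\varepsilon$, the factors in the last product are independent and their laws do not depend on $\varepsilon$. The remaining factors converge in probability to constants.

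By Fatou's lemma, the lower limit of the density averaged over $W$ is at least the path density of the subsampled sampler. Both densities integrate to one. Scheffé's argument then shows that the averaged path law converges in total variation to the subsampled path law.

Let $s^2=\operatorname{Var}_{\pi_u}\chi_u$, an absolute constant, and take $T=s^2/(10^4\mathcal E_u)$. Here $\mathcal E_u>0$ because the velocities span $\mathbb R^d$. By Lemma 1(i), the bounded functional
$$\Xi=\frac1T\int_0^T\{\chi_u(X_t)-\chi_u(X_0)\}^2dt$$
has mean at most $s^2/500$ under the subsampled law. For small $\varepsilon$, Markov's inequality gives $\mathbb E[\Xi\mid W]\le s^2/100$ with probability at least $1/2$.

On this event, the time average of $\chi_u$ is within $s/10$ of $\chi_u(X_0)$ in $L^2$. Its variance is therefore at least $\frac12\operatorname{Var}_{\pi^\varepsilon}\chi_u$ once $\operatorname{Var}_{\pi^\varepsilon}\chi_u$ is close to $s^2$.

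Finally, (22) shows that this variance tends to $s^2$, that the matrix in the theorem tends to $2H_u$, and that the expected number of events tends to $T\Lambda_u$. By (20), $T\Lambda_u\ge c\kappa/K$. Choosing suitable realisations of $W$ along a sequence $\varepsilon_k\to0$ proves the theorem. ∎

## 8 Proof of Theorem 3

**Lower bounds.** For $N=2d$ we have $N^{C/d}-1\le C'(\log d)/d$, so Theorem 1(a) covers the first two quantities.

For ZS, each velocity has only $d$ possible successors, and $q(g;v,F_iv)\le|v||g|$. In Step 4 of Section 6, take $S_e=\varphi(v)|v|G$ on these pairs and $S_e=0$ on the others. This gives $M=Cd^{3/2}$. The claim follows from (19) and (21).

**Upper bound for ZS.** Let $h(v)=\langle u,v\rangle$ and $\gamma_i(x)=\mathbb E[\,|g_i|\mid x]$. Since $2v_i(v_ig_i)_+=g_i+v_i|g_i|$ and $H_uu=u$,
$$f_u+\mathcal Lh=-\sum_iu_iv_i\gamma_i.$$
A flow for this function is $\Theta_x(v,F_iv)=-u_iv_i\bar J_x(v,F_iv)$. Its energy is
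$$\mathcal E=\frac12\sum_iu_i^2\int\gamma_i\,d\pi_u\le C\sigma\sqrt\kappa.$$
Also $\mathcal D(h)=4\mathcal E$ and $\Lambda_u\le Cd\sigma\sqrt\kappa$. Lemma 1(iii) gives the bound.

**Upper bound for CS.** Write $\lambda_0=\sigma\sqrt\kappa$ and $\varphi=1/(2d)$. Let $h(v)=d\langle u,v\rangle$, so that $\sum_v\varphi h(v)^2=d$. Put $r=f_u+\mathcal Lh$. By (1),
$$\sum_v\varphi\,\mathcal Lh(x,v)=-\sum_v\varphi\,h(v)\langle v,H_ux\rangle=-f_u(x).$$
Thus $r$ has mean zero in $v$, and $\Theta_x(v,v')=\varphi^2r(x,v)$ is a flow for $r$. Explicitly,
$$\mathcal Lh(x,v)=-\mathbb E\Big[\lambda(g,v)\Big\{h(v)+\frac{d\langle u,g\rangle}{\lambda(g)}\Big\}\,\Big|\,x\Big],\qquad\lambda(g)\ge2d\lambda_0.$$

The variables $\lambda(g,v)$, $\varphi\lambda(g)$ and $\langle u,g\rangle$ have $L^8$ norms at most $C\lambda_0$. Hence $\|r(\cdot,v)\|_{L^4(\pi_u)}\le C\lambda_0(1+|h(v)|)$. Jensen's inequality gives $\bar J_x(v,v')\ge\varphi\lambda_0^2/\mathbb E[\lambda(g)\mid x]$. By the Cauchy–Schwarz inequality,
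$$\mathcal E\le\lambda_0^{-2}\int\mathbb E[\varphi\lambda(g)\mid x]\sum_v\varphi\,r(x,v)^2\,\pi_u(dx)\le Cd\lambda_0.$$
Moreover,
$$\mathcal D(h)\le2\sum_v\varphi\,h(v)^2\,\mathbb E\{\lambda(g,v)+\lambda(g,-v)\}\le Cd\lambda_0,$$
and $\Lambda_u\le C\lambda_0$. Lemma 1(iii) gives $\mathrm{Cost}\le Cd\lambda_0^2$. This also bounds the infimum over rules. ∎

## 9 Proof of Theorem 4

**Validity.** Every state lies within $\sqrt d\,\delta$ of the sphere, so there are at most $C_d\delta^{-(d-1)}$ states. Choose $\delta=(C_d/N)^{1/(d-1)}$, which is admissible for $N\ge N_0(d)$. The velocities span $\mathbb R^d$, because (3) gives $\sum_z\varphi(z)v_zz^{\mathsf T}=I/d$.

The last two terms of (4) are symmetric in $(z,z')$. Reflection preserves $dw$ and reverses the sign of $\langle w,g\rangle$. Hence
$$\operatorname{div}J_g(z)=\int p_z(w)\{\langle w,g\rangle_+-\langle-w,g\rangle_+\}\,dw=\varphi(z)\langle v_z,g\rangle,$$
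which is (1). The support of $p_z$ has diameter at most $2\sqrt d\,\delta\le1/2$, so $|v_z|\ge1/2$. Therefore
$$\lambda(g,z)\le2|g|+1\le4|v_z|(1+|g|),\qquad\Lambda_u\le C_d\sigma\sqrt\kappa.$$

**The test function.** Let $h(z)=d\langle u,z\rangle$, which has mean zero by (3). Write $\ell=\langle u,x\rangle$ and $g=su+g_\perp$ with $g_\perp\perp u$. Given $x$, the variables $s\sim\mathcal N(\ell,\sigma^2)$ and $g_\perp$ are independent. Since $d-1\ge2$,
$$\mathbb E[\,|g_\perp|^{-1}\mid x]\le\frac{C}{\sigma\sqrt\kappa}.\tag{23}$$
A rounding changes $h$ by at most $C_d\delta$, and a bounce changes it by at most $C_d(\delta+|s|/|g|)$. Using (23) and $\sigma\le\sqrt\kappa$, we get
$$\mathcal D(h)\le C_d\,\mathbb E\{\delta^2|g|+s^2/|g|+1\}\le C_d(1+\delta^2\sigma\sqrt\kappa).\tag{24}$$

By (3) and (4), $f_u+\mathcal Lh=r_1+r_2$, where
$$r_1(x,z)=\ell-h(z)-\frac{2d}{\varphi(z)}\int p_z(w)\,\mathbb E\Big[s\,\frac{\langle w,g\rangle_+^2}{|g|^2}\,\Big|\,x\Big]dw,$$
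$$r_2(x,z)=\frac d{\varphi(z)}\int p_z(w)\,\mathbb E\big[\langle w,g\rangle_++|g|\,\big|\,x\big]\,\langle u,w-z\rangle\,dw.$$

**A flow for $r_1$.** Since $\int\langle w,g\rangle_+^2dw=|g|^2/(2d)$, the function $r_1$ has mean zero in $z$. Thus $\varphi(z)\varphi(z')r_1(x,z)$ is a flow for $r_1$. By the refreshment term in (4), its energy is at most $\|r_1\|^2$.

As a function of $s$, the ratio $\langle w,g\rangle_+^2/|g|^2$ lies in $[0,1]$ and is Lipschitz with constant $2/|g_\perp|$. Comparing it with its value at $s=0$ and using (23) gives
$$\Big|\mathbb E\Big[s\,\frac{\langle w,g\rangle_+^2}{|g|^2}\,\Big|\,x\Big]\Big|\le|\ell|+\frac{C(\ell^2+\sigma^2)}{\sigma\sqrt\kappa}\le C(1+\ell^2).$$
Hence $\|r_1\|^2\le C_d$.

**A flow for $r_2$.** By (3), the antisymmetric function
$$\Theta_x(z,z')=\frac d2\,\langle u,z'-z\rangle\int p_z(w)p_{z'}(w)\,\mathbb E\big[\langle w,g\rangle_++|g|\,\big|\,x\big]\,dw$$
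is a flow for $r_2$. It vanishes unless $|z-z'|\le2\sqrt d\,\delta$. The second term of (4) then gives $|\Theta_x|\le C_d\delta\bar J_x$, so its energy is at most $C_d\delta^2\Lambda_u$.

The sum of the two flows has energy at most $C_d(1+\delta^2\sigma\sqrt\kappa)$. By (24) and Lemma 1(iii), the same bound holds for $\operatorname{var}(f_u)$, uniformly in $u$. Multiplying by $\Lambda_u$ proves the theorem. ∎
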